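# Stable Configurations of the Riesz Mollified Interaction Energy Sample the Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mollified interaction energy descent (MIED) samples from an unnormalized density on a constrained domain by running a local optimizer on a nonconvex energy of $N$ particles. Its existing guarantee concerns global minimizers, in a limit where many particles fall within one bandwidth. In practice the optimizer finds a local minimizer, and it uses a Riesz mollifier with exponent $s$ just above the dimension $n$ and a negligible bandwidth $\epsilon$. We prove that the method is consistent in this regime. Consider any bounded connected Lipschitz domain and any positive $C^2$ target. Every second-order stationary configuration whose energy is within a constant factor of the minimum lies within Wasserstein distance $O(s-n+1/\log N+\epsilon N^{2/n})$ of the target. The first two terms are necessary even for global minimizers. Without the energy bound, the only way to miss the target is to leave mass on the boundary, and this can happen. As a consequence, the gradient flow converges to an accurate sample from almost every well-spread initialization.

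## 1 Introduction

Sampling under constraints is difficult when the domain is nonconvex or the target has several modes. Li et al. (2023) proposed to treat it as an optimization problem. Their method, *mollified interaction energy descent* (MIED), moves particles $x_1,\dots,x_N$ downhill on
$$\sum_{i,j}\phi_\epsilon(x_i-x_j)\,\big(p(x_i)p(x_j)\big)^{-1/2},$$
where $p$ is the target density and $\phi_\epsilon$ is a mollifier. They showed that, on a compact domain, global minimizers converge to the target if one first lets $N\to\infty$ and then $\epsilon\to0$.

Two gaps separate this theorem from the algorithm. First, the energy is nonconvex in the particles, so descent cannot be expected to find a global minimizer. Second, the default mollifier is proportional to $(|z|^2+\epsilon^2)^{-s/2}$ with $s=n+10^{-4}$ and $\epsilon=10^{-8}$. This bandwidth is far below the particle spacing, and less than one percent of the mollifier's mass lies in the unit ball. The energy actually minimized is therefore a nearly critical hypersingular Riesz energy, and the iterated limit does not describe it.

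We close both gaps. Call a configuration *stable* if it satisfies the first- and second-order optimality conditions with respect to the particles in the interior of the domain. Our main result (Theorem 3.4) is that the empirical measure $\mu_N$ of every stable configuration with energy at most a constant times the minimum satisfies
$$\mathsf W_1(\mu_N,\mu^*)\le C\Big(s-n+\frac1{\log N}+\epsilon N^{2/n}\Big),$$
where $\mu^*$ is the target. We assume no convexity of the domain or of $-\log p$, and no separation of the particles. The first two terms are sharp for global minimizers (Theorem 3.5), so local optimization loses nothing in the worst-case order of the error.

We also identify the failure mode. With no assumption on the energy, every limit of stable configurations is a multiple of the target plus a measure on the boundary (Theorem 3.2), and the boundary part can be nonzero (Proposition 3.3). Descent from a well-spread initialization has too little energy to reach these traps, which gives global convergence (Corollary 4.1).

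## 2 Related Works

**Mollified energies and blob methods.** MIED is due to Li et al. (2023), and Sharrock et al. (2023) give a variant without a learning rate. Blob methods also regularize a diffusion by mollification (Carrillo et al., 2019; Craig et al., 2023). Kim & Park (2026) derive porous medium equations from such particle systems throughout the regime $N\epsilon^n\to\infty$, on finite time intervals and from prepared data. We work in the opposite regime, including $\epsilon=0$, and describe all stable equilibria.

**Hypersingular Riesz energies.** The closest results are those of Hardin & Saff (2005) and Borodachov et al. (2008; 2019). For $s\ge n$ they identify the limiting distribution of configurations whose weighted Riesz energy is $1+o(1)$ times the minimum. That hypothesis is global, and a descent method cannot certify it. We replace it by a condition on the gradient and Hessian, and obtain a rate.

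The corresponding dynamics is understood in dimension one (Oelschläger, 1990; Hardin et al., 2021; McSwiggen & Serfaty, 2026), where particles are ordered. McSwiggen and Serfaty point out that the convexity used there is missing in higher dimensions. We know of no published equidistribution theorem for local minimizers when $s>n\ge2$.

**Local minimizers of interaction energies.** Carrillo et al. (2016) study local minimizers among measures for integrable singular kernels. Rosenzweig et al. (2026) and Logarajah et al. (2026) analyze critical points of maximum mean discrepancies, the latter with free particle weights. Our kernel is not integrable when $\epsilon=0$, so there is no continuous energy whose optimality conditions could be used.

**Tools.** Testing a Hessian with shear waves goes back to the Legendre–Hadamard condition and to Born (1940). Decomposing a Riesz kernel into scales and estimating a commutator at each scale is familiar from mean-field theory (Hess-Childs et al., 2025). Our commutator estimate uses a Gaussian version of the square function of Dorronsoro (1985).

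## 3 Stable configurations

**Notation.** We write $B(y,r)$ for an open ball, $B_r=B(0,r)$, and $\|\cdot\|_q$ for the $L^q$ norm. A configuration $\omega_N=(x_1,\dots,x_N)$ has empirical measure $\mu_N=\frac1N\sum_i\delta_{x_i}$. The 1-Wasserstein distance is $\mathsf W_1$.

**Setup.** Let $n\ge2$ and $N\ge2$. Let $\Omega\subset\mathbf R^n$ be bounded, open and connected, and let $X=\overline\Omega$. The density $p$ is positive and $C^2$ near $X$, and $\mu^*$ is the probability measure proportional to $p\mathbf 1_\Omega$. For $s=n+\eta$ with $\eta\in[0,1]$, and $\epsilon\ge0$, put
$$K(z)=(|z|^2+\epsilon^2)^{-s/2},\qquad E(\omega_N)=\frac1{N^2}\sum_{i\ne j}\frac{K(x_i-x_j)}{\sqrt{p(x_i)p(x_j)}}.$$
We use the quantities
$$\delta=\eta+\frac1{\log N}+\epsilon N^{2/n},\qquad \Lambda(x)=1+\int_1^{1+x}u^{\eta/n-1}\,du .$$
For $\delta\le1$, the minimal energy has order $\Lambda(N)$, which is of order $\log N$ when $s=n$. Summing over annuli shows that every $cN^{-1/n}$-separated configuration has $E\le C\Lambda(N)$.

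### 3.1 Stability

**Definition 3.1 (stable configuration).** Fix $\kappa\ge1$. A configuration in $X$ with finite energy is *stable* if the following holds for some numbers $0\le b_i\le\kappa\max_{j\ne i}K(x_i-x_j)$. Regard
$$E+N^{-2}\sum_i b_i/p(x_i)$$
as a function of the particles in $\Omega$, with the other particles and the $b_i$ held fixed. This function has zero gradient and positive semidefinite Hessian.

With $b_i=0$, the definition covers every local minimizer of $E$ on $X^N$. The $b_i$ also accommodate the nearest-neighbor diagonal term of Li et al. (2023, Section 4), with the neighbor distances frozen during differentiation.

### 3.2 Convergence to the target

Our first result needs neither an energy bound nor regularity of the boundary.

**Theorem 3.2.** *Let $\omega_N$ be stable configurations, with parameters $s_N,\epsilon_N$ such that $\delta\to0$. Then every weak limit point of $\mu_N$ has the form $\theta\mu^*+\nu$, where $\theta\in[0,1]$ and $\nu$ is supported on $\partial\Omega$.*

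The boundary part cannot be omitted.

**Proposition 3.3.** *If $X$ is a ball and $p$ is constant, then for all $N,s,\epsilon$ the energy has a local minimizer on $X^N$ with all particles on $\partial X$.*

An energy bound with an arbitrary constant excludes such traps.

**Theorem 3.4.** *Suppose $\Omega$ is Lipschitz, and let $A>0$. There is $C=C(\Omega,p,\kappa,A)$ such that every stable configuration with $E(\omega_N)\le A\Lambda(N)$ satisfies*
$$\mathsf W_1(\mu_N,\mu^*)\le C\Big(s-n+\frac1{\log N}+\epsilon N^{2/n}\Big).$$

We prove both theorems in Appendices A.1–A.7. The argument has three parts.

1. At $s=n$, the leading term of the second variation along a shear wave averages to zero over orientations. Stability makes it nonnegative, up to errors, in every orientation. It must therefore nearly vanish in every orientation, which forces the short-range stress to be nearly isotropic.
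2. Stationarity then says that a scalar pressure is nearly proportional to $p$. Evaluating the pressure in the gaps between particles bounds the energy at every scale.
3. We test the pressure against the particle density itself. This produces a positive cubic expression, to which about $1/\delta$ scales contribute comparably, while the errors cost only as much as one scale.

### 3.3 Optimality of the rate

**Theorem 3.5.** *Let $\Omega$ be Lipschitz, let $\epsilon=0$, and let $\omega_N$ be global minimizers of $E$. There is $c=c(\Omega,p)>0$ such that:*

*(a) If $p$ is not constant on $\Omega$ and $n<s\le n+1$, then $\lim_{N\to\infty}\mathsf W_1(\mu_N,\mu^*)\ge c(s-n)$.*

*(b) If $p$ is constant and $s=n$, then $\mathsf W_1(\mu_N,\mu^*)\ge c/\log N$ for all large $N$.*

Part (a) follows quickly from Borodachov et al. (2019). Part (b) uses our local estimates. The proofs of Proposition 3.3 and Theorem 3.5 are in Appendix A.8.

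## 4 Global convergence of the sampler

One way MIED handles constraints is by reparameterization. Let $\mathcal Y$ be a compact real-analytic Riemannian manifold without boundary. Let $\pi:\mathcal Y\to X$ be analytic, with surjective differential at every point of $\pi^{-1}(\Omega)$.

For a box, one can take the coordinatewise sine on a torus. Suppose instead that $X=\{g\le0\}$, with $g$ analytic and $\nabla g\ne0$ on $\{g=0\}$. Then one can take $\mathcal Y=\{(x,z):g(x)+z^2=0\}$ and $\pi(x,z)=x$.

**Corollary 4.1.** *Let $\Omega$ be Lipschitz, $p$ analytic near $X$, and $\epsilon>0$. Consider the gradient flow of $\log E(\pi(y_1),\dots,\pi(y_N))$ on $\mathcal Y^N$. From almost every initial point with $E\le A\Lambda(N)$, the flow converges, and its limit satisfies $\mathsf W_1(\mu_N,\mu^*)\le C(\Omega,p,A)\,\delta$.*

*Suppose in addition that $(s-n)\log N\le1$, and that the initial $y_i$ are i.i.d. from an absolutely continuous law whose image under $\pi$ has bounded density. Then the conclusion holds with probability at least $1-C'/A-C'/N$, where $C'$ depends only on $\Omega$, $p$ and that bound.*

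The proof is in Appendix A.9. The initial law need not be close to the target, and it need not charge every mode.

## 5 Conclusion

Local optimization of the nearly critical Riesz energy is a consistent sampling method on nonconvex domains, with the same worst-case order of error as global optimization. Theorem 3.5(b) also shows a cost of this kernel: the error can decay only logarithmically, however well the energy is minimized.

Three limitations remain. We treat bounded, full-dimensional domains and bandwidths $\epsilon\ll N^{-2/n}$. We do not track how the constants depend on the dimension. Finally, Corollary 4.1 concerns the continuous-time flow without a diagonal term, and it does not bound the time to convergence.

## A Detailed Analysis

### A.1 Preliminaries

Let $G_t(z)=(4\pi t)^{-n/2}e^{-|z|^2/4t}$, and write $f_t=G_t*f$. Completing squares gives
$$G_t*\big(G_t(\cdot-x)G_t(\cdot-y)\big)=G_{2t}(x-y)\,G_{3t/2}\big(\cdot-\tfrac{x+y}2\big)\le3^{n/2}G_{3t}(\cdot-x)G_{3t}(\cdot-y).\tag{1}$$

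The function $\Lambda$ is increasing and concave, with $\Lambda(0)=1$ and $\Lambda(x)\ge1+\log(1+x)$. Uniformly in $\eta$, we have $\Lambda(\varrho^{-n})\asymp1+\int_\varrho^1r^{-\eta-1}dr$ for $\varrho\le1$. Put $\Psi(x)=x^3\Lambda(x)$. Then $\Psi(x)/x^3$ increases and $\Psi(x)/x^4$ decreases.

We use four standard facts.

**(T1)** The operator $\mathcal Mf=\sup_tG_t*|f|$ is comparable to the Hardy–Littlewood maximal operator, and in particular is of weak type $(1,1)$. Both $\mathcal M$ and $\mathcal Gf=(\int_0^\infty|\nabla f_t|^2dt)^{1/2}$ are bounded on $L^q$ for $1<q<\infty$ (Stein, 1993).

**(T2)** On a ball $B$ of radius in $[1,2]$ there is a linear operator $\mathcal B$ with $\operatorname{div}\mathcal Bg=g$ whenever $\int_Bg=0$. It is bounded from $L^q(B)$ to $W_0^{1,q}(B;\mathbf R^n)$ for every $1<q<\infty$, with norm at most $C(n,q)$ (Bogovskiĭ, 1979).

**(T3)** Let $\Phi\ge0$ be bounded on $[\frac32,2]$, with $\Phi(r)\le\frac12\Phi(R)+A(R-r)^{-\alpha}$ for all $r<R$. Then $\Phi(\frac32)\le C_\alpha A$ (Giusti, 2003, Lemma 6.1).

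**(T4)** A sublinear operator $T$ bounded on $L^2$ and $L^5$ satisfies $\int\Psi(|Tg|)\le C\int\Psi(|g|)$, uniformly in $\eta$. This is Marcinkiewicz's argument: integrate
$$|\{|Tg|>x\}|\le Cx^{-2}\int_{|g|>x}|g|^2+Cx^{-5}\int_{|g|\le x}|g|^5$$
against $\Psi'(x)\le4\Psi(x)/x$, and use the two monotonicity properties of $\Psi$.

**Lemma A.1.** *For compactly supported $f\in L^3$ and $v\in W^{1,3}(\mathbf R^n;\mathbf R^n)$,*
$$\int_0^\infty\Big|\,2\int(vf)_t\cdot\nabla f_t+\int f_t^2\operatorname{div}v_t\,\Big|\frac{dt}t\le C\|\nabla v\|_3\|f\|_3^2 .$$

*Proof.* Write $v(y)=v_t(x)+\nabla v_t(x)(y-x)+R_{x,t}(y)$, and put $\alpha(x,t)^2=\int G_t(x-y)|R_{x,t}(y)|^2dy$. By Cauchy–Schwarz,
$$|(vf)_t-v_tf_t-2t\nabla v_t\nabla f_t|\le\alpha\,(\mathcal M(f^2))^{1/2}.$$
Since $2\int f_tv_t\cdot\nabla f_t=-\int f_t^2\operatorname{div}v_t$, the left side of the claim is at most
$$4\int(\mathcal Gf)^2\mathcal M|\nabla v|+2\int\mathcal Gf\,(\mathcal M(f^2))^{1/2}\mathcal A,\qquad \mathcal A^2=\int_0^\infty\alpha(\cdot,t)^2\frac{dt}{t^2}.$$
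By Hölder's inequality and (T1), it suffices to show $\|\mathcal A\|_3\le C\|\nabla v\|_3$.

The affine function subtracted from $v$ is its orthogonal projection in $L^2(G_t(x-\cdot))$. Hence $\alpha^2=(|v|^2)_t-|v_t|^2-2t|\nabla v_t|^2$. Differentiating $G_{t-u}*(|v_u|^2+2u|\nabla v_u|^2)$ in $u$ gives
$$\alpha^2=4\int_0^tu\,G_{t-u}*|\nabla^2v_u|^2\,du .$$
Thus, for $h\ge0$,
$$\int h\mathcal A^2\le4\int\mathcal Mh\,(\mathcal G\nabla v)^2\le C\|h\|_3\|\nabla v\|_3^2.$$
Duality finishes the proof. ∎

### A.2 Normalized configurations

**Definition A.2.** A finite configuration $\omega$ is *normalized*, with parameters $M\ge1$ and $\sigma\in(0,1]$, if:

1. it is stable with respect to the particles in $B_3$;
2. on $\mathbf R^n$ we have $\kappa^{-1}\le p\le\kappa$, $|\nabla\log p|\le\sigma$ and $|\nabla^2\log p|\le\sigma^2$, and also $\sigma\operatorname{diam}\omega\le\kappa$;
3. the measure $\mu=M^{-1}\sum_i\delta_{x_i}$ satisfies $\int(1+|x|)^{-n-1}d\mu\le1$.

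In the original problem, extend $\log p$ to $\mathbf R^n$ using a cutoff, and enlarge $\kappa$. The inequalities in (2) then hold with some $\sigma_0>0$. The rescaling $x\mapsto(x-y)/R$ preserves stability and these inequalities. It replaces $\sigma$ by $R\sigma$ and $\epsilon$ by $\epsilon/R$, and leaves $\kappa$ unchanged.

In Appendices A.2–A.6, the configuration is normalized and constants depend only on $n$ and $\kappa$, unless a subscript indicates otherwise. We assume
$$\eta,\ \sigma,\ \epsilon M^{1/n}\le c_0.\tag{2}$$
Each statement holds when $c_0$ is small enough in terms of $n,\kappa$, and also $\gamma$ if the statement contains that parameter.

**The microscopic scale.** Let $\bar\theta=3^{n+1}\kappa^2/|B_1|$. Fix $a\le1/40$ so small that
$$\kappa^{-1}a^{-n}\min_{|z|\le5}G_1(z)\ge1+\bar\theta.\tag{3}$$
Set
$$\ell=aM^{-1/n},\qquad t_0=\ell^2,\qquad\lambda_0=\ell^{-\eta}.$$
Then $\epsilon\le\ell$ and $\ell^{-n}M^{-2}\ell^{-s}=a^{-2n}\lambda_0$.

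The kernel is a mixture of Gaussians:
$$K=\int_0^\infty G_{2t}\,\lambda(t)\frac{dt}t,\qquad\lambda(t)=\frac{\pi^{n/2}}{\Gamma(s/2)}(8t)^{-\eta/2}e^{-\epsilon^2/8t}.$$
For $t\ge t_0$ we have $\lambda(t)\asymp t^{-\eta/2}\le\lambda_0$. Put
$$H=\int_{t_0}^\infty G_{2t}\,\lambda(t)\frac{dt}t,\qquad L=\int_{t_0}^1\lambda(t)\frac{dt}t .$$
Direct integration gives
$$L\asymp\Lambda(M),\qquad\frac{\lambda_0}L\le C\Big(\eta+\frac1{\log(1/\ell)}\Big)\le C.\tag{4}$$
It also gives, for $k\le2$,
$$|\nabla^kH(z)|\le C(\ell+|z|)^{-s-k},\qquad|\nabla^k(K-H)(z)|\le C\ell|z|^{-s-k-1}\ \text{ if }|z|>\ell.\tag{5}$$

**The optimality conditions.** Write $w=p^{-1/2}$, $w_i=w(x_i)$, $z_{ij}=x_i-x_j$, $r_{ij}=|z_{ij}|$, $\hat z_{ij}=z_{ij}/r_{ij}$ and $K_{ij}=K(z_{ij})$. Put
$$V_{ij}=r_{ij}|\nabla K(z_{ij})|=sK_{ij}\,\frac{r_{ij}^2}{r_{ij}^2+\epsilon^2}.$$
Terms containing $V_{ij}$ are zero when $r_{ij}=0$.

Let $W_K(x,y)=K(x-y)w(x)w(y)$, and define $W_H$ in the same way. We write $\partial_\xi$ for the derivative along a displacement $\xi$, and $\xi_{ij}=\xi_i-\xi_j$. For displacements of the particles in $B_3$, stability gives
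$$\Big|\sum_{i\ne j}\partial_\xi W_K(x_i,x_j)\Big|\le C\sigma\sum_i|\xi_i|\max_{j\ne i}K_{ij},\tag{6}$$
$$0\le\sum_{i\ne j}\Big(w_iw_j\nabla^2K(z_{ij})[\xi_{ij},\xi_{ij}]+C\sigma|\nabla K(z_{ij})||\xi_{ij}||\xi_i|+C\sigma^2K_{ij}|\xi_i|^2\Big).\tag{7}$$
We repeatedly use $\sigma\le\kappa/r_{ij}$. For example, it implies $|\nabla W_K(x_i,x_j)|\le Cr_{ij}^{-s-1}$.

**Local quantities.** Call a pair *short*, written $j\sim i$, if $j\ne i$ and $r_{ij}\le\ell$. Call it *long* if $r_{ij}>\ell$. Fix a radial $\chi\in C_c^\infty(B_1)$ with $\int\chi^2=1$, and let $\psi=\ell^{-n}\chi(\cdot/\ell)^2$. Define two particle counts,
$$m(y)=\#\{i:|x_i-y|<\ell/2\},\qquad\bar m(y)=\sum_i(1+|x_i-y|/\ell)^{-n-1}.$$
The function $\bar m$ varies by a bounded factor over distances $O(\ell)$, and it controls the number of particles within such distances.

Define the short-range energy, stress and pressure by
$$e(y)=\frac1{\ell^nM^2}\sum_{|x_i-y|<2\ell}\ \sum_{j\sim i}K_{ij},$$
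$$S(y)=\frac1{M^2}\sum_i\sum_{j\sim i}\psi(y-x_i)\,w_iw_jV_{ij}\,\hat z_{ij}\otimes\hat z_{ij},\qquad P=\frac{\operatorname{tr}S}n .$$
Splitting the sum at $r_{ij}=\gamma\ell$ shows that, for every $\gamma\in(0,1)$,
$$\frac1{\ell^nM^2}\sum_{|x_i-y|<2\ell}\ \sum_{j\sim i}\frac{r_{ij}}\ell K_{ij}\le\gamma e(y)+C_\gamma\lambda_0\bar m(y)^2.\tag{8}$$

**Lemma A.3.** *The following hold on $B_2$.*

*(a) $P\le Ce$, and $e(y)\le C\ell^{-n}\int_{B(y,3\ell)}P+C\lambda_0\bar m(y)^2$.*

*(b) $\lambda_0m^2\Lambda(\min\{m,(\ell/\epsilon)^n\})\le C(e+\lambda_0)$.*

*(c) $e\le C\ell^{-n(n+4)}$.*

*Proof.* (a) The first bound is immediate. For the second, we first control pairs closer than $\epsilon/2$. We have
$$\Delta K(z)=s(|z|^2+\epsilon^2)^{-s/2-2}\big((2+\eta)|z|^2-n\epsilon^2\big).$$
For $|z|\le\epsilon/2$, this is at most $-c\epsilon^{-2}K$, while $|\nabla K|\le C\epsilon^{-1}K$. Apply (7) to the coordinate displacements of a single particle $x_i\in B_3$, and add. Since $\epsilon$ is small, we obtain
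$$\sum_{j\ne i:\ r_{ij}\le\epsilon/2}K_{ij}\le C\sum_{j:\ r_{ij}>\epsilon/2}(\epsilon/r_{ij})^2K_{ij}.\tag{9}$$
This is trivial if $\epsilon=0$. Also $K_{ij}\le CV_{ij}$ when $r_{ij}>\epsilon/2$. Therefore
$$\sum_{j\sim i}K_{ij}\le C\sum_{j\sim i}V_{ij}+C\ell^{-s}\bar m(x_i).$$
Summing over $x_i\in B(y,2\ell)$ proves (a).

(b) We may assume $m=m(y)\ge2$. For $\varrho\le1$, cover $B(y,\ell/2)$ by at most $C_1\varrho^{-n}$ disjoint cubes of diameter $\varrho\ell$. By Cauchy–Schwarz, at least $m^2\varrho^n/C_1-m$ ordered pairs in this ball have distance at most $\varrho\ell$. If $\varrho^n\ge2C_1/m$, this number is at least $m^2\varrho^n/(2C_1)$. Now sum the inequality
$$K(z)\ge c\ell^{-s}\Big(1+\int_{\epsilon/\ell}^1\mathbf 1_{|z|\le\varrho\ell}\,\varrho^{-s-1}d\varrho\Big),\qquad|z|\le\ell,$$
over the pairs in the ball, and use $\Lambda(Cx)\le C\Lambda(x)$.

(c) There are at most $CM$ particles in $B_3$. Choose a radius in $(\frac52,3)$ whose sphere is at distance at least $c/M$ from all particles, and let $I$ index the particles inside it. For $i\in I$ and $j\notin I$ we have $r_{ij}\ge c(1+|x_j|)/M$. Hence
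$$\sum_{i\in I,\,j\notin I}(r_{ij}^{-s-1}+r_{ij}^{-s-2})\le CM^{n+5}.$$
Write $\sum_I$ for a sum over pairs in $I$. Applying (6) with $\xi_i=x_i\mathbf 1_{i\in I}$, and summing (9) over $I$, gives respectively
$$\sum_IV_{ij}\le C\sigma\sum_IK_{ij}+CM^{n+5},\qquad\sum_IK_{ij}\le C\sum_IV_{ij}+CM^{n+5}.$$
For small $\sigma$, it follows that $\sum_IK_{ij}\le CM^{n+5}$. Thus $e\le CM^{n+4}$ on $B_2$. ∎

### A.3 Isotropy of the stress

**Lemma A.4.** *For every $\gamma\in(0,1)$, we have $|S-P\,\mathrm{Id}|\le\gamma e+C_\gamma\lambda_0\bar m^2$ on $B_2$.*

*Proof.* Fix $y\in B_2$, a frequency $k\ge2$, and orthonormal vectors $\alpha,\beta$. Apply (7) to the field
$$\xi(x)=\frac\ell k\,\chi\Big(\frac{x-y}\ell\Big)\cos\Big(\frac{k\,\beta\cdot x}\ell\Big)\,\alpha$$
and to the same field with sine in place of cosine. Both satisfy $|\xi|\le C\ell$, $|\nabla\xi|\le C$ and $|\nabla^2\xi|\le Ck/\ell$. Only pairs with an endpoint in $B(y,\ell)$ contribute.

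A long pair contributes at most $C\ell^2r_{ij}^{-s-2}$. In total, long pairs contribute at most $C\ell^{-s}\bar m(y)^2$.

For short pairs, differentiating $K$ gives
$$\nabla^2K(z_{ij})[\zeta,\zeta]\le r_{ij}^{-2}V_{ij}\big((s+2)(\hat z_{ij}\cdot\zeta)^2-|\zeta|^2\big).$$
The vectors $\xi_{ij}/r_{ij}$ and $\nabla\xi(x_i)\hat z_{ij}$ are bounded and differ by $O(kr_{ij}/\ell)$. A short pair therefore contributes at most
$$w_iw_jV_{ij}\Big((n+2)\big(\hat z_{ij}\cdot\nabla\xi(x_i)\hat z_{ij}\big)^2-|\nabla\xi(x_i)\hat z_{ij}|^2\Big)+CK_{ij}\Big(\eta+\sigma+\frac{kr_{ij}}\ell\Big).$$
For the two fields, the expressions in the first large parentheses add up to
$$\big((n+2)(\alpha\cdot\hat z_{ij})^2-1\big)\big(\chi^2(\beta\cdot\hat z_{ij})^2+k^{-2}(\nabla\chi\cdot\hat z_{ij})^2\big),$$
where $\chi$ and $\nabla\chi$ are evaluated at $(x_i-y)/\ell$.

Define
$$F(\alpha,\beta)=\frac1{M^2}\sum_i\sum_{j\sim i}\psi(y-x_i)w_iw_jV_{ij}\big((n+2)(\alpha\cdot\hat z_{ij})^2-1\big)(\beta\cdot\hat z_{ij})^2.$$
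The preceding estimates, and (8) with parameter $k^{-3}$, give $F(\alpha,\beta)\ge-\mathcal E$, where
$$\mathcal E=C(\eta+\sigma+k^{-2})e(y)+C_k\lambda_0\bar m(y)^2.$$

For a uniformly random orthonormal pair and any unit vector $\hat z$,
$$\mathbb E[(\alpha\cdot\hat z)^2(\beta\cdot\hat z)^2]=\frac1{n(n+2)},\qquad\mathbb E[(\beta\cdot\hat z)^2]=\frac1n.$$
So $\mathbb EF=0$, and hence $\mathbb E|F|\le2\mathcal E$. The function $F$ is a polynomial of degree at most four restricted to orthonormal pairs. Norms on this finite-dimensional space are equivalent, so $\sup|F|\le C\mathcal E$.

Finally,
$$F(\alpha,\beta)-F(\beta,\alpha)=\alpha\cdot S(y)\alpha-\beta\cdot S(y)\beta .$$
Any two eigenvalues of $S(y)$ thus differ by at most $C\mathcal E$. Choose $k$ large and $c_0$ small. ∎

### A.4 Balance of pressure

Fix $1\le r<R\le2$ with $d=R-r\ge20\ell$, and put $B=B_{r+d/4}$. Call a particle *inner* if it lies in $B_{r+d/2}$, and *outer* otherwise. Define
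$$\rho=\frac1M\sum_{i\text{ inner}}\psi(\cdot-x_i),\qquad f=w\rho,\qquad Z=\int_{t_0}^1G_t*(f_t^2)\,\lambda(t)\frac{dt}t .$$
The function $Z\ge0$ is the long-range pressure. We measure errors by
$$D=\|m\|_{L^3(B_R)}+d^{-n-2}.$$

For $y\in B_{r+3d/4}$, separate the particles within distance $d/5$ of $y$ from the others, which satisfy $|x_j-y|\ge cd(1+|x_j|)$. This gives
$$\bar m(y)\le C\int_{B_R}\ell^{-n}(1+|y-y'|/\ell)^{-n-1}m(y')\,dy'+Cd^{-n-1}.$$
Since $\rho\le C\bar m\mathbf 1_{B_{r+3d/4}}$, Young's inequality and (T4) yield
$$\|\rho\|_3+\|\bar m\|_{L^3(B)}\le CD,\qquad\int_B\Psi(\bar m)\le C\int_{B_R}\Psi(m)+Cd^{-4n-4}.\tag{10}$$

For $g\in L^q(B)$, let $v=p^{-1}\mathcal B(pg)$, and extend $g$ and $v$ by zero. Put $\mathcal Rg=|v|+|\nabla v|$. By (T2), $\mathcal R$ is sublinear and bounded on $L^q(B)$ for $1<q<\infty$.

**Proposition A.5.** *For every $\gamma\in(0,1)$ and every $g\in L^3(B)$ with $\int_Bgp=0$,*
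$$\Big|\int_B(P+Z)g\Big|\le\gamma\int_Be\,\mathcal Rg+C_\gamma\lambda_0D^2\|g\|_3 .$$

*Proof.* Put $\beta=v\cdot\nabla\log p$, so that $g=\operatorname{div}v+\beta$. Apply (6), divided by $M^2$, to the smooth field $u=\psi*v$. Call a term *admissible* if it is bounded by the right side of the claim, with $C\gamma$ in place of $\gamma$. We treat the terms in three groups.

*Short pairs and the right side of (6).* For $j\sim i$, Taylor expansion gives
$$\partial_uW_K(x_i,x_j)=-w_iw_jV_{ij}\,\hat z_{ij}\cdot\nabla u(x_i)\hat z_{ij}+O\Big(K_{ij}\Big(\sigma+\frac{r_{ij}}\ell\Big)\ell^{-n}\int_{B(x_i,2\ell)}\mathcal Rg\Big).$$
After division by $M^2$, the main terms sum to $-\int S:\nabla v$. The remainders are admissible by (8) and (10). So is the right side of (6), because $\max_jK_{ij}\le\sum_{j\sim i}K_{ij}+\ell^{-s}$. By Lemma A.4 and $P|\beta|\le C\sigma e|v|$, the short pairs contribute $-\int Pg$ plus an admissible term.

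*Long pairs containing an outer particle.* If $x_i\in\operatorname{supp}u$ and $x_j$ is outer, then $r_{ij}\ge cd(1+|x_j|)$. These pairs contribute at most
$$Cd^{-s-1}\int|u|\,d\mu\le Cd^{-n-2}\int_B|v|\bar m\le CD^2\|g\|_3 .$$

*Long pairs of inner particles.* Put $A_K=\nabla_xW_K$ and $A_K'=(\nabla_x+\nabla_y)W_K$, and similarly for $H$. Then
$$\partial_uW_K(x_i,x_j)=\iint\psi(x-x_i)\psi(y-x_j)\big[A_K(x_i,x_j)\cdot(v(x)-v(y))+A_K'(x_i,x_j)\cdot v(y)\big]dx\,dy.$$
Take any inner $i,j$, possibly equal, and $x\in B(x_i,\ell)$, $y\in B(x_j,\ell)$. Put $\varrho=\ell+|x-y|$. By (5),
$$|\mathbf 1_{r_{ij}>\ell}A_K(x_i,x_j)-A_H(x,y)|\le C\ell\varrho^{-s-2},\qquad|\mathbf 1_{r_{ij}>\ell}A'_K(x_i,x_j)-A'_H(x,y)|\le C\ell\varrho^{-s-1}.$$
The contribution of these pairs therefore differs from $\iint\partial_vW_H(x,y)\rho(x)\rho(y)$ by at most
$$C\iint\frac\ell{\varrho^{s+1}}\Big(\frac{|v(x)-v(y)|}\varrho+|v(y)|\Big)\rho(x)\rho(y)\le C\lambda_0\|v\|_{W^{1,3}}\|\rho\|_3^2.$$
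Here we used Hölder's inequality at fixed $z=x-y$, and $\int\ell(\ell+|z|)^{-s-1}dz\le C\lambda_0$.

The Gaussian representation of $H$ gives
$$\iint\partial_vW_H\,\rho\rho=\int_{t_0}^\infty\Big[2\int(vf)_t\cdot\nabla f_t-\int(\beta f)_tf_t\Big]\lambda(t)\frac{dt}t .$$
For $t\ge1$, the bracket is $O(t^{-n/2}D^2\|g\|_3)$. For $t\le1$, use $\lambda(t)\le C\lambda_0$, Lemma A.1, and the elementary bound
$$\|(\beta f)_t-\beta_tf_t\|_{3/2}\le C\sqrt t\,\|\nabla\beta\|_3\|f\|_3.$$
Up to an admissible term, the integral equals $-\int_{t_0}^1\big(\int f_t^2g_t\big)\lambda(t)\,dt/t=-\int Zg$.

Adding the three groups and adjusting $\gamma$ proves the claim. ∎

### A.5 A local energy bound

**Proposition A.6.** *A normalized configuration satisfying (2) obeys*
$$\sum_{i\ne j:\ x_i,x_j\in B_{1/2}}K_{ij}\le CM^2\Lambda(M).$$

*Proof.* Let $\Phi(r)=\|e\|_{L^{3/2}(B_r)}$, and take $r,R$ as in Appendix A.4. By Proposition A.5 and duality, there is a number $c_*$ such that
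$$\|P+Z-c_*p\|_{L^{3/2}(B)}\le C\gamma\Phi(R)+C_\gamma\lambda_0D^2.$$

We bound $c_*$ by looking between the particles. The set $B_1\cap\{P>0\}$ has measure at most $3^{n+1}a^n|B_1|\le|B_1|/4$. Since $\|f\|_1\le C$, (T1) provides a subset of $B_1$ of measure at least $|B_1|/2$ on which $P=0$ and $\mathcal Mf\le C$. By (1), $G_t*(f_t^2)\le Cf_{3t}^2$, so $P+Z\le CL$ on this set. This bounds $|c_*|$, and we get
$$\|P+Z\|_{L^{3/2}(B)}\le C\gamma\Phi(R)+C_\gamma\lambda_0D^2+CL.$$
By Lemma A.3(a), $\Phi(r)$ satisfies a bound of the same form.

Fix $\gamma$ so that the two coefficients of $\Phi(R)$ sum to at most $1/4$. Since $\Lambda(x)\ge\log(1+x)$, Lemma A.3(b) gives $\lambda_0m^2\le\gamma'e+C_{\gamma'}\lambda_0$ for any $\gamma'>0$, provided $\epsilon/\ell$ is small enough. Choosing $\gamma'$ small and using (4), we obtain
$$\Phi(r)+\|Z\|_{L^{3/2}(B)}\le\tfrac12\Phi(R)+CL\,d^{-n(n+4)}.\tag{11}$$
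When $d<20\ell$, the same bound for $\Phi(r)$ follows from Lemma A.3(c). So (T3) gives $\Phi(\frac32)\le CL$. Applying (11) with $(r,R)=(1,\frac32)$ then gives $\int_{B_1}(e+Z)\le CL$.

The short pairs in $B_{1/2}$ have total energy at most $CM^2\int_{B_1}e$. For the long pairs, note that
$$(\ell+|z|)^{-s}\le C\int_{t_0}^1G_{2t}(z)\lambda(t)\frac{dt}t\qquad\text{for }|z|\le2 .$$
By the identity in (1), their energy is at most
$$CM^2\iint_{B_{3/4}\times B_{3/4}}(\ell+|x-y|)^{-s}f(x)f(y)\le CM^2\int_{B_1}Z.$$
Since $L\asymp\Lambda(M)$, the claim follows. ∎

### A.6 Local equidistribution

**Proposition A.7.** *There is $c_1>0$ with the following property. Take a normalized configuration with $M\ge2$ and $\eta,\sigma,\epsilon M^{2/n}\le c_1$. Then $\|\bar m\|_{L^3(B_1)}\le C$. Moreover, there is $\theta$ with $c\mu(B_1)\le\theta\le C$ such that*
$$\theta^2\Big|\int\varphi\,d\mu-\theta\int\varphi p\Big|\le C\Big(\eta+\frac1{\log M}\Big)$$
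*for every 1-Lipschitz function $\varphi$ that vanishes outside $B_1$.*

*Proof.* **Step 1: two-sided bounds on $e$.** On $B_2$ we have $m\le C\bar m\le CM$. So $m\le(\ell/\epsilon)^n$ if $c_1$ is small, and Lemma A.3(b) gives
$$\lambda_0\Psi(m)\le Cm(e+\lambda_0).\tag{12}$$

For $y\in B_2$, rescale by $x\mapsto(x-y)/(6\ell)$. The new configuration is normalized with $M'=1+6^{n+1}\bar m(y)$. Its bandwidth $\epsilon'$ satisfies $\epsilon'M'^{1/n}\le C\epsilon M^{2/n}$. Proposition A.6 therefore applies, and gives
$$e\le C\lambda_0\big(1+\bar m^2\Lambda(\bar m)\big)\quad\text{on }B_2.\tag{13}$$

Now take $r,R$ as in Appendix A.4. Since $x^2\Lambda(x)x'\le\Psi(x)+\Psi(x')$, (13) and (T4) imply
$$\int_Be\,(1+\mathcal Rg)\le C\lambda_0\Big(1+\int_B\Psi(\bar m)+\int_B\Psi(|g|)\Big).\tag{14}$$

**Step 2: testing the short-range pressure.** Define
$$\theta=\frac{\int_B\sqrt p\,f_{t_0}}{\int_Bp},\qquad h=(wf_{t_0}-\theta)\mathbf 1_B .$$
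Then $\int hp=0$, $|h|\le C(1+\bar m)$, and $c\mu(B_1)\le\theta\le\bar\theta$.

Let $y'\in B$. Every particle within $4\ell$ of $y'$ is inner, and by (3) it contributes at least $1+\bar\theta$ to $wf_{t_0}(y')$. If $P(y')>0$, there is at least one such particle, so $h(y')$ is at least their number. In particular $Ph\ge0$, and
$$P(y')h(y')\ge P(y')m(y)\qquad\text{whenever }|y-y'|\le3\ell.$$
Multiply Lemma A.3(a) by $m(y)$ and integrate over $B_r$. With (10) and (12), this gives
$$\lambda_0\int_{B_r}\Psi(m)\le C\int Ph+C\lambda_0D^3.\tag{15}$$

**Step 3: testing the long-range pressure.** For $t_0\le t\le1$, put
$$Q=Q(t)=wf_t,\qquad B^t=\{x\in B:\operatorname{dist}(x,\partial B)>t^{1/4}\},\qquad\tau=\tau(t)=t^{1/12}+t_0/t.$$
Errors of size $\tau$ cost only one scale, because $\int_{t_0}^1\tau\lambda\,dt/t\le C\lambda_0$.

Let $\zeta$ be $\mathbf 1_B$ times a function with bounded supremum and Lipschitz norms. For $q\in\{\frac32,3\}$ we have $\|\zeta(\cdot+z)-\zeta\|_q\le C|z|^{1/3}$. Also $|B\setminus B^t|\le Ct^{1/4}$. Hence
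$$\|\zeta_{t'}-\zeta\|_q+\|\zeta\mathbf 1_{B^t}-\zeta\|_q\le C\tau\qquad(0\le t'\le t).\tag{16}$$
Apply this to $\sqrt p\,\zeta$, and use $f_t=G_{t-t_0}*f_{t_0}$. We get
$$\int_{B^t}p(Q-\theta)\zeta=\int_Bph\zeta+O(\tau D).\tag{17}$$

Next we bound $h_t=(wf_{t_0}\mathbf 1_B)_t-\theta(\mathbf 1_B)_t$ from below. Outside $B^t$, discard the first term, which is nonnegative. For $x\in B^t$, use
$$|w(y)\mathbf 1_B(y)-w(x)|\le Ct^{-1/4}|x-y|,\qquad\|f_{t+t_0}-f_t\|_3\le C(t_0/t)\|f\|_3.$$
Together with (16), these show
$$h_t\ge(Q-\theta)\mathbf 1_{B^t}-\mathrm{err},\qquad\|\mathrm{err}\|_3\le C\tau D.$$

Now $f_t^2=pQ^2$, and
$$Q^2(Q-\theta)=(Q-\theta)^2(Q+\theta)+\theta^2(Q-\theta).$$
By (17) with $\zeta=\mathbf 1_B$, the last term has integral $O(\tau D)$ against $p\mathbf 1_{B^t}$. Integrating in $t$ gives
$$\int Zh\ge J-C\lambda_0D^3,\qquad J=\int_{t_0}^1\int_{B^t}p\,(Q-\theta)^2(Q+\theta)\,dx\,\lambda(t)\frac{dt}t\ge0.\tag{18}$$

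**Step 4: absorption.** Let $\Phi(r)=\int_{B_r}\Psi(m)$. Apply Proposition A.5 to $g=h$, and use (10), (14), (15) and (18):
$$\Phi(r)+J/\lambda_0\le C\gamma\Phi(R)+C_\gamma\Big(\int_{B_R}m^3+d^{-4n-4}\Big).$$
Choose $\gamma$ with $C\gamma\le1/4$. This fixes the last smallness requirement on $c_1$. Since $\Lambda(x)\ge\log(1+x)$, we have $C_\gamma m^3\le\frac14\Psi(m)+C$. Hence
$$\Phi(r)+J/\lambda_0\le\tfrac12\Phi(R)+Cd^{-4n-4}.$$
When $d<20\ell$, we have directly $\Phi(r)\le CM^4\le Cd^{-4n}$. So (T3) gives $\Phi(\frac32)\le C$.

From now on, take $(r,R)=(1,\frac32)$. We have shown
$$J\le C\lambda_0,\qquad D\le C,\qquad\int_B\Psi(\bar m)\le C.\tag{19}$$
This includes the claimed bound on $\bar m$.

**Step 5: the rate.** Let $g=(\varphi-\bar\varphi)\mathbf 1_B$, where the constant $\bar\varphi$ is chosen so that $\int gp=0$. Proposition A.5, (14), (19) and $P\le Ce$ give $|\int Zg|\le C\lambda_0$.

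Put $\mathcal D=\int\varphi\,d\mu-\theta\int\varphi p$. Since $\varphi$ and $p$ are Lipschitz, $\int phg=\int ph\varphi=\mathcal D+O(\ell)$. Expand
$$Q^2=(Q-\theta)^2+2\theta(Q-\theta)+\theta^2.$$
By (16) and (17),
$$\int f_t^2g_t=\int_{B^t}p(Q-\theta)^2g+2\theta\mathcal D+O(\tau).$$
Integrate against $\lambda(t)\,dt/t$, multiply by $\theta$, and use $\theta\le Q+\theta$. This gives
$$\theta^2L|\mathcal D|\le C\lambda_0+CJ\le C\lambda_0.$$
The result follows from (4). ∎

### A.7 Convergence to the target

*Proof of Theorem 3.2.* Fix a ball with $B(y,3R)\subset\Omega$ and $R\sigma_0\le c_1$. Rescale $B(y,R)$ to $B_1$, and take $M=N$. Proposition A.7 applies once $\delta$ is small. In its notation, $|\mathcal D|\le C\theta$, because $\mu(B_1)\le C\theta$. Hence $|\mathcal D|^3\le C\delta$.

Every weak limit is therefore a constant multiple of $p$ on $B(y,R)$. The constants agree on overlapping balls, and $\Omega$ is connected. ∎

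*Proof of Theorem 3.4.* Constants may now depend on $\Omega,p,\kappa,A$. Normalize $\int_\Omega p=1$. We may assume that $\delta$ is small, since $\mathsf W_1\le\operatorname{diam}X$.

**Step 1: an $L^2$ bound.** Let $R_*=N^{-1/(2n)}$, and let $\tilde\rho$ be the histogram density of $\mu_N$ on a grid of side $R_*$. For $N^{-1/n}\le r\le R_*$, subdivide the grid cubes and apply Cauchy–Schwarz. This shows that at least $N^2r^n(c\|\tilde\rho\|_2^2-1)$ ordered pairs have distance at most $r$. Since $\epsilon\le N^{-1/n}$,
$$A\Lambda(N)\ge c\,(c\|\tilde\rho\|_2^2-1)\int_{N^{-1/n}}^{R_*}r^{-\eta-1}dr .$$
The integral is at least $c\Lambda(N)$, so $\|\tilde\rho\|_2\le C$.

**Step 2: local estimates on Whitney balls.** Choose balls $U_k=B(y_k,R_k)$, $k\ge0$, with bounded overlap, such that the half-balls cover $\Omega$. Here $R_k=c_2\operatorname{dist}(y_k,\partial\Omega)$, and $c_2<1/3$ is so small that $R_k\sigma_0\le c_1$.

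Lipschitz domains are John domains, so they satisfy Boman's chain condition (see Bojarski, 1988). That is, for each $k$ there is a chain $\mathcal C(k)$ of distinct balls from $U_0$ to $U_k$ in which consecutive half-balls meet, and $U_k\subset C_2U_j$ for all $j\in\mathcal C(k)$.

Let $\mathcal K=\{k:R_k\ge R_*\}$ and $\mathcal K'=\{k:R_k\ge R_*/C_2\}$. Chains of indices in $\mathcal K$ lie in $\mathcal K'$. For a measure or density $\nu$, put
$$T_k\nu=R_k^{-n}\int(1+|x-y_k|/R_k)^{-n-1}d\nu(x),\qquad Y_k=T_k(\mu_N+\mathbf 1_\Omega).$$
For $k\in\mathcal K'$, Step 1 gives $c\le Y_k\le CR_k^{-n/2}$.

Rescale $U_k$ to $B_1$, and take $M=NR_k^nY_k\ge c\sqrt N$. The result is normalized, and $(\epsilon/R_k)M^{2/n}\le C\delta$. Proposition A.7 therefore provides numbers $\theta_k\le CY_k$ such that
$$\mu_N(U_k)\le C\theta_kR_k^n,\qquad\theta_k^2\Big|\int\varphi\,d\mu_N-\theta_k\int\varphi p\Big|\le C\delta R_k^nY_k^3,\tag{20}$$
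whenever $\varphi$ vanishes outside $U_k$ and is $C/R_k$-Lipschitz.

For consecutive balls $U_j,U_{j'}$ in a chain, take a bump $\varphi\ge0$ in their intersection with $\int\varphi p\asymp R_j^n$. By (20), the ratio $\vartheta=\int\varphi\,d\mu_N/\int\varphi p$ is at most $C\theta_j$. So
$$|\vartheta^3-\theta_j^3|\le C\theta_j^2|\vartheta-\theta_j|\le C\delta Y_j^3.$$
The same holds for $j'$. Summing along the chain gives
$$|\theta_k^3-\theta_0^3|\le C\delta\sum_{j\in\mathcal C(k)}Y_j^3\qquad(k\in\mathcal K).\tag{21}$$

**Step 3: summability of the errors.** Let $\rho_\partial$ be the restriction of $\tilde\rho$ to the grid cubes that meet $\partial\Omega\cup\bigcup_{k\notin\mathcal K}U_k$. These cubes have total volume $O(R_*)$. Thus
$$\|\rho_\partial\|_{3/2}\le CR_*^{1/6}\le C\delta.$$

Put $\Theta=\sum_{k\in\mathcal K}\theta_k\mathbf 1_{U_k}$ and $F=\mathbf 1_\Omega+\Theta+\rho_\partial$. For $j\in\mathcal K'$, the kernel of $T_j$ varies by a bounded factor on each $U_k$ and on each grid cube. Hence $Y_j\le CT_jF$ by (20).

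Define the positive linear operator $\mathcal Th=\sum_j(T_jh)\mathbf 1_{C_2U_j}$. It is bounded on $L^q$ for $1<q<\infty$. Indeed, for $h,h'\ge0$,
$$\int h'\,\mathcal Th\le C\sum_j\int_{U_j}\mathcal Mh\,\mathcal Mh'\le C\int\mathcal Mh\,\mathcal Mh'.$$
Taking cube roots in (21) gives
$$\Theta\le C\theta_0\mathbf 1_\Omega+C\delta^{1/3}\mathcal TF.\tag{22}$$
Since $\theta_0\le C$, we have $F\le C\mathbf 1_\Omega+\rho_\partial+C\delta^{1/3}\mathcal TF$. Iterate this inequality. For small $\delta$, the resulting Neumann series converge and give
$$F\le F_1+F_2,\qquad\|F_1\|_3\le C,\qquad\|F_2\|_{3/2}\le C\delta.$$

Put $\varepsilon_j=\min(\delta Y_j^3,Y_j)$. On $U_j$ we have $\varepsilon_j\le C\delta(\mathcal MF_1)^3+C\mathcal MF_2$. Therefore
$$\sum_{j\in\mathcal K'}R_j^n\varepsilon_j\le C\delta.\tag{23}$$

**Step 4: conclusion.** By (20) and (22),
$$1=\mu_N(X)\le C\int\Theta+\int\rho_\partial\le C\theta_0+C\delta^{1/3}.$$
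So $\theta_0\ge c$. It follows that $|\theta_k-\theta_0|\le C\min(x,x^{1/3})$, where $x=|\theta_k^3-\theta_0^3|$. This function of $x$ is increasing and subadditive, so (21) gives $|\theta_k-\theta_0|\le C\sum_{j\in\mathcal C(k)}\varepsilon_j$.

The balls whose chain contains $j$ lie in $C_2U_j$. By bounded overlap and (23),
$$\sum_{k\in\mathcal K}R_k^n|\theta_k-\theta_0|\le C\delta.\tag{24}$$

Let $(\zeta_k)$ be a partition of unity subordinate to $(U_k)$, with $\operatorname{Lip}\zeta_k\le C/R_k$. Let $\varphi$ be 1-Lipschitz with $|\varphi|\le C$ on $X$. For $k\in\mathcal K$ we have
$$\Big|\int\zeta_k\varphi\,d\mu_N-\theta_0\int\zeta_k\varphi p\Big|\le CR_k^n(\varepsilon_k+|\theta_k-\theta_0|).$$
If $\theta_k\ge\theta_0/2$, this follows from the two bounds in (20). Otherwise it follows from the first bound, because then $\theta_k\le|\theta_k-\theta_0|$.

Sum over $\mathcal K$ using (23) and (24). The remaining boundary layer has mass $O(\delta)$ under both measures. We obtain
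$$\Big|\int\varphi\,d\mu_N-\theta_0\int\varphi\,d\mu^*\Big|\le C\delta.$$
Taking $\varphi=1$ shows $|\theta_0-1|\le C\delta$. Kantorovich–Rubinstein duality completes the proof. ∎

### A.8 Boundary traps and lower bounds

*Proof of Proposition 3.3.* Center the ball at the origin, and minimize $E$ over $(\partial X)^N$. The minimizing points do not all coincide. On the sphere, $x_i\cdot(x_i-x_j)=r_{ij}^2/2$. Since $K$ is strictly decreasing in $|z|$, we have $x_i\cdot\nabla_{x_i}E<0$ for every $i$.

These strict inequalities persist nearby. So pushing a nearby configuration radially onto $\partial X$ does not increase its energy. The minimizer on $(\partial X)^N$ is therefore a local minimizer on $X^N$. ∎

*Proof of Theorem 3.5.* (a) Let $q$ be a positive continuous probability density on $X$, and let $s>n$. Theorem 11.1.2 of Borodachov et al. (2019) states that the empirical measures of minimizers of
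$$\sum_{i\ne j}(q(x_i)q(x_j))^{-s/2n}\,r_{ij}^{-s}$$
converge weakly to $q$. Hence $\mu_N\to\nu_{n/s}$, where $\nu_u$ is the probability measure proportional to $p^u\mathbf 1_\Omega$. The function $\log p$ is Lipschitz, and
$$\int\log p\;d(\nu_1-\nu_{n/s})=\int_{n/s}^1\operatorname{Var}_{\nu_u}(\log p)\,du\ge c(s-n).$$

(b) By scaling, assume $|\Omega|=1$ and $p=1$. Theorem 3.4 gives $\mu_N\to\mu^*$.

Fix $y_0\in\Omega$ close to the boundary, and let $R=\operatorname{dist}(y_0,\partial\Omega)/3$. Constants without a subscript $R$ will be independent of $y_0$. For large $N$, Proposition A.7 applies to the rescaling of $B(y_0,R)$ with $M=C_3NR^n$, where $C_3=C_3(n)$. Return to the original coordinates, and define $\bar m,H,L$ using $\ell=a(C_3N)^{-1/n}$. Then $\lambda(t)$ is constant, $L\asymp\log N$, and
$$\int_{B(y_0,R)}\bar m^2\le CR^n.\tag{25}$$

We first bound the potential of $\mu_N$ from below. For $t\le1$, the density $(\mu_N)_t$ has mass at least $1-C\sqrt t$ in the $t^{1/4}$-neighborhood of $X$. That neighborhood has volume at most $1+Ct^{1/4}$. So $\|(\mu_N)_t\|_2^2\ge1-Ct^{1/4}$. Since $K\ge H$,
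$$E(\omega_N)\ge\int_{\ell^2}^1\|(\mu_N)_t\|_2^2\,\lambda\frac{dt}t-\frac{H(0)}N\ge L-C.$$
Moving $x_i$ to a point $y'\in X$ cannot lower the energy. Averaging this fact over $i$ gives
$$K*\mu_N(y')\ge E(\omega_N)\ge L-C\qquad(y'\in X).\tag{26}$$

Next we transfer this bound to $H*\mu_N$. Let $y\in B(y_0,R)$, and suppose $B(y,2\ell)$ contains $k$ particles. Remove from $B(y,\ell)$ the balls of radius $\ell(2k)^{-1/n}$ around them. At least half the volume remains.

On the remaining set, these particles contribute on average at most $Ck\log(2+k)$ to $K*\mu_N$. By (5), the other particles contribute at most $H*\mu_N(y)+C\bar m(y)$. Thus (26) gives
$$H*\mu_N(y)\ge L-C-C\bar m(y)^2.$$
Let $\varphi\le CR^{-n}$ be a Lipschitz probability density supported in $B(y_0,R)$. By (25),
$$\int H*\varphi\,d\mu_N\ge L-C.$$

The corresponding integral for the target is smaller. For $R^2\le t\le1$, the exterior cone property gives $\int_{\Omega^c}\varphi_{2t}\ge c$. Therefore
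$$\int H*\varphi\,d\mu^*\le L+C-c\log(1/R).$$
Finally, $H*\varphi$ is $C_RL$-Lipschitz. Hence
$$C_RL\,\mathsf W_1(\mu_N,\mu^*)\ge c\log(1/R)-C.$$
Choose $y_0$ so that the right side is at least $1$. ∎

### A.9 Convergence of the gradient flow

*Proof of Corollary 4.1.* The objective is analytic on a compact manifold, so every gradient trajectory converges to a critical point (Łojasiewicz, 1984).

The time-one map is a diffeomorphism. At a critical point whose Hessian has a negative eigenvalue, its differential has an eigenvalue greater than one. The initial points whose orbits converge to such unstable fixed points form a null set (Lee et al., 2019, Theorem 2). Almost every limit therefore has a positive semidefinite Hessian.

The map $\pi$ has a smooth local section through every point of $\pi^{-1}(\Omega)$. Composing with these sections shows that the image of the limit is stable, with $b_i=0$. Its energy is at most the initial energy, so Theorem 3.4 applies.

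For i.i.d. initial points, the probability that some pair is closer than $N^{-3/n}$ is at most $C/N$. When $\eta\log N\le1$, the expected energy of the remaining pairs is at most
$$C\int_{N^{-3/n}}^{1+\operatorname{diam}X}r^{-\eta-1}dr\le C\log N\le C\Lambda(N).$$
Markov's inequality gives the stated probability. ∎
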